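# Deterministic Algorithms for LP-Type Problems Below the $d^{\Theta(d)}$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan [*ACM Trans. Algorithms*, 2018] derandomized Clarkson's algorithm to solve linear programs with $n$ constraints in $d^{(1/2+o(1))d}n$ time, and LP-type problems of combinatorial dimension $d$ with a subsystem oracle in $d^{(1+o(1))d}n$ time. He identified a limit of this approach: it ends in subproblems with at least about $d^2$ constraints, which take $d^{\Theta(d)}$ time to solve by enumeration. We break this limit for all LP-type problems that are nondegenerate or come from convex programs. For such problems with $n\le 2^{d^{1/3}}$, we give a deterministic algorithm that uses only the standard primitives and takes $2^{O(d\sqrt{\log n}\,(\log\log n)^{3/2})}$ steps. This is $d^{o(d)}$ when $n$ is polynomial in $d$. The main tool is a new sparse Helly-type theorem, which takes the place of ε-nets.

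## 1 Introduction

*LP-type problems* [20, 16] are the common abstraction of linear programming, smallest enclosing balls and ellipsoids, and many other optimization problems. An instance has $n$ constraints, and the optimum of any subset is determined by at most $d$ of them. An algorithm sees the instance only through two primitives on small sets, *violation tests* and *basis computations*.

With randomization, these problems have been solvable in subexponential time since the early 90s [5, 11, 16, 7]. The deterministic bounds have all had the form $d^{\Theta(d)}$, even for $n=d^2$; see Table 1. Chazelle and Matoušek [3] and Chan [2] derandomized Clarkson's reduction from $n$ constraints to $d^{O(1)}$ constraints, but they solve the reduced problems by methods that may visit all candidate solutions. Chan singled out this base case as the natural limit of the approach, and noted that no derandomization of the subexponential algorithms was known.

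| | | restriction | bound | at $n=d^2$ |
|---|---|---|---|---|
| exhaustive search | det. | | $O(n/d)^d\,n$ | $d^{(1+o(1))d}$ |
| Sharir and Welzl [20] | rand. | | $2^dn$ | $2^{O(d)}$ |
| combination of [5, 11, 16, 7] | rand. | | $n+2^{O(\sqrt{d\log d})}$ | $2^{O(\sqrt{d\log d})}$ |
| Chazelle and Matoušek [3] | det. | subsystem oracle | $d^{O(d)}n$ | $d^{O(d)}$ |
| Chan [2] | det. | subsystem oracle | $O(d\log^2d)^d\,n$ | $d^{(1+o(1))d}$ |
| Chan [2] | det. | linear programs, balls | $d^{(1/2+o(1))d}n$ | $d^{(1/2+o(1))d}$ |
| this paper | det. | nondegenerate or convex, $n\le2^{d^{1/3}}$ | $2^{d(\log n)^{1/2+o(1)}}$ | $d^{o(d)}$ |

Table 1: Bounds for LP-type problems, with factors polynomial in $d$ omitted.

We show that the limit can be passed. Our result applies to what we call *$d$-Leray* problems (Definition 2.1). They include every nondegenerate LP-type problem of combinatorial dimension at most $d$, and every LP-type problem given by a convex program in $\mathbb R^{d-1}$, degenerate or not.

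**Theorem 1.1.** *A $d$-Leray LP-type problem with $n\le 2^{d^{1/3}}$ constraints can be solved deterministically with*
$$2^{O(d\sqrt{\log n}\,(\log\log n)^{3/2})}$$
*primitive operations and other steps.*

The bound is $n^{o(d)}$ throughout this range. It is $d^{o(d)}$ whenever $\log n\le(\log d)^{2-\delta}$ for a constant $\delta>0$, which covers the base cases of all versions of Clarkson's algorithm. To our knowledge, no deterministic $d^{o(d)}$ bound was known for nondegenerate LP-type problems with $d^2$ constraints. (For the related problem of finding the sink of a $d$-dimensional grid, Sun, Zhang, and Zhang [21] obtain exponent $\lceil d/2\rceil$.) The algorithm needs no subsystem oracle and no bound on a VC-dimension. It does not improve the linear-time bounds when $n$ is very large; see Section 5.

For linear programming itself, a strongly polynomial algorithm was announced by OpenAI in 2026 and has been accelerated by Li, Tang, and Fang [15]. Those algorithms compute with the coefficient matrix and do not apply in the abstract setting. For the closely related acyclic unique sink orientations, polynomially many queries provably do not suffice [1].

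The proof has three ingredients:

1. An ε-net guarantees that the solution we *compute* has few violators. We settle for much less: some solution with few violators must *exist* whose value is no larger than the one we computed. The algorithm never finds this solution. Its existence nevertheless bounds the number of iterations, by a set-pair inequality. The argument is related to the known bounds on the number of bases with few violators [4, 8].

2. The number of iterations is still exponential, but almost all iterations generate subproblems of much smaller dimension. This is a bulk version of the *hidden dimension* argument of [20, 16]. A simple form of it, in Section 2, already gives a $d^{o(d)}$ bound for polynomial $n$. Section 3 balances the number of subproblems against their loss of dimension at every scale.

3. The guarantee in item 1 comes from a sparse Helly-type theorem, proved in Section 4. To apply Helly's theorem to subsets of half the size, one must cover all $d$-tuples, which takes at least $2^d$ subsets. We construct $2^{o(d)}$ subsets that cover almost no $d$-tuples and still force almost the same conclusion. The proof draws on Gromov's overlap theorem [9] and on the topological colorful Helly theorem of Kalai and Meshulam [12].

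## 2 A First Algorithm

An *LP-type problem* is a set $H$ of $n$ constraints with a function $w$ from the subsets of $H$ to a totally ordered set. A constraint $h$ *violates* $F$ if $w(F\cup\{h\})>w(F)$. For all $F\subseteq G\subseteq H$ we require:

- *monotonicity:* $w(F)\le w(G)$;
- *locality:* if $w(F)=w(G)$, then $F$ and $G$ have the same violators.

We make no exception to locality for a value $-\infty$. It follows that $w(F\cup G)=w(F)$ whenever no element of $G$ violates $F$.

A *basis of $G$* is a minimal subset $B\subseteq G$ with $w(B)=w(G)$, and the goal is to find a basis of $H$. The *combinatorial dimension* is the largest size of a basis. The problem is *nondegenerate* if every set has exactly one basis. Given a basis $B$ and a constraint $h$, the two primitives test whether $h$ violates $B$ and compute a basis of $B\cup\{h\}$.

All homology in this paper has real coefficients.

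**Definition 2.1.** A simplicial complex is *$d$-Leray* if all its induced subcomplexes have zero reduced homology in degrees $\ge d$. An LP-type problem is *$d$-Leray* if its combinatorial dimension is at most $d$ and the complex $\Delta_t=\{F\subseteq H: w(F)\le t\}$ is $d$-Leray for every $t\ge w(\emptyset)$.

One may equivalently ask for the homology of all links to vanish in degrees $\ge d$ [13]. Hence induced subcomplexes, links, and cones of $d$-Leray complexes are $d$-Leray.

**Fact 2.2.** *An LP-type problem is $d$-Leray in either of the following cases.*

(a) *It is nondegenerate and has combinatorial dimension at most $d$.*

(b) *Its constraints are convex subsets of a convex domain in $\mathbb R^{d-1}$, and $w(G)$ is the minimum over $\bigcap G$ of a fixed function with convex sublevel sets, or $+\infty$ if $\bigcap G$ is empty. The function may take values in any totally ordered set, so lexicographic objectives are allowed.*

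*Proof.* A *$d$-collapse* takes a face of size at most $d$ that lies in a unique maximal face, and deletes all faces containing it. Wegner [22] showed that a complex is $d$-Leray if it can be erased by $d$-collapses, and that nerves of convex sets in $\mathbb R^d$ can be so erased. This gives (b), with the bound on the combinatorial dimension coming from Helly's theorem.

For (a), let $\overline A$ be the set of constraints that do not violate $A$. We erase $\Delta_t$ while keeping the current complex closed under $A\mapsto\overline A$. It is closed initially, since $w(\overline A)=w(A)$. Let $B$ be the basis of a face of maximum value. Every face containing $B$ has value $w(B)$ and so lies in $\overline B$. Thus deleting these faces is a $d$-collapse. If $\overline A$ is deleted, then $B$ and the basis of $A$ are both bases of $\overline A$. They coincide, so $A$ is deleted too. □

We now define our substitute for ε-nets.

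**Definition 2.3.** A nonempty family $\mathcal F$ of subsets of $G$ is *$p$-forcing* if every $d$-Leray complex on $G$ that contains all members of $\mathcal F$ has a face of size at least $|G|-p$.

Throughout, let $\ell=\lceil\log_2n\rceil$. We assume that $n\le2^{d^{1/3}}$ and that $n$ exceeds a suitable constant. The following theorem is proved in Section 4.

**Theorem 2.4.** *Let $b,k$ be positive integers with $bk\le\ell$. Given a set $G$ with $d\ell^2\le|G|\le n$, we can construct, in $\ell^{O(d)}$ deterministic time, a $p$-forcing family of at most $M$ subsets of $G$, each of size at most $|G|/b$, where*
$$M=\ell^{O(d/k)}\qquad\text{and}\qquad p=d\,\ell^{O(k)}.$$

Forcing families enter the analysis only through the next lemma.

**Lemma 2.5.** *Consider a $d$-Leray problem, sets $X\subseteq H$ and $U\subseteq G\subseteq H$, and a $p$-forcing family $\mathcal F$ on $G$. Let $B_1,\dots,B_R\subseteq G$ satisfy $|B_a-U|\le j$ for all $a$, and*
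$$w(X\cup B_{a'})\;>\;t_a:=\max_{S\in\mathcal F}w(X\cup B_a\cup U\cup S)\qquad\text{for all }a<a'.$$
*Then $R\le\binom{p+j}{j}$.*

*Proof.* The complex $\{A\subseteq G: w(X\cup B_a\cup U\cup A)\le t_a\}$ contains $\mathcal F$. It is $d$-Leray, because it arises from $\Delta_{t_a}$ by taking a link, an induced subcomplex, and cones. It therefore has a face $G-V_a$ with $|V_a|\le p$, and we may take $V_a$ disjoint from $B_a\cup U$.

For $a'>a$ we have $w(X\cup B_{a'})>t_a\ge w(X\cup(G-V_a))$, so $B_{a'}$ meets $V_a$. Thus the sets $J_a=B_a-U$ satisfy $J_a\cap V_a=\emptyset$ and $J_{a'}\cap V_a\ne\emptyset$ for $a<a'$. The skew Bollobás inequality of Frankl [6] and Kalai [10] states that such a sequence of pairs, with $|J_a|\le j$ and $|V_a|\le p$, has length at most $\binom{p+j}{j}$. □

Our subproblems are pairs $(G,X)$, where $X$ is a small set of constraints that is always included. Call $B$ an *$X$-basis* if removing any element from $B$ decreases $w(X\cup B)$. Call $B\subseteq G$ *optimal* if $w(X\cup B)=w(X\cup G)$, that is, if no element of $G$ violates $X\cup B$. Let $\mathrm{basis}_X(A)$ denote any minimal $B\subseteq A$ with $w(X\cup B)=w(X\cup A)$. It is an $X$-basis.

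**Fact 2.6.**

(a) *Every $X$-basis has size at most $d$.*

(b) *If $B'$ is an $(X\cup B)$-basis, then $B'\subseteq\mathrm{basis}_X(B\cup B')$.*

(c) *If $|X\cup A|=O(d\ell^2)$, we can compute $\mathrm{basis}_X(A)$ and all violators of $X\cup A$ in $\ell^{O(d)}$ steps.*

*Proof.* By monotonicity, an element whose removal decreases the value of a set belongs to every subset of the same value. This gives (a) and (b).

For (c), an ordinary basis of a set of size $O(d\ell^2)$ can be found by starting from $\emptyset$ and repeatedly adding a violator. No basis is visited twice, so this takes $\ell^{O(d)}$ steps. By locality we can then test for violators of the set. To obtain $\mathrm{basis}_X(A)$, scan $A$ and discard each element that does not violate the union of $X$ and the other remaining elements. □

Both algorithms combine the answers to their subproblems with the following routine, in which $G$ and $X$ are those of the caller.

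```
Improve(B, 𝓑):
1.  C = B
2.  for each B' ∈ 𝓑 do C = basis_X(C ∪ B ∪ B')
3.  if some h ∈ G violates X ∪ C then C = basis_X(C ∪ {h})
4.  return C
```

The result $C$ is either optimal or satisfies $w(X\cup C)>w(X\cup B\cup B')$ for all $B'\in\mathcal B$.

Our first algorithm uses $b=8$, a parameter $k$ to be chosen below, and $j=\lceil d/k\rceil$. It returns an optimal $X$-basis, and the initial call is $\mathbf{Solve}(H,\emptyset)$.

```
Solve(G, X):
0.  if |G| ≤ dℓ² then return basis_X(G)
1.  compute a forcing family 𝓕 on G by Theorem 2.4
2.  split G evenly into 4j groups; let 𝓣 consist of all unions of j groups
3.  B = Improve(∅, { Solve(S ∪ T, X) : S ∈ 𝓕, T ∈ 𝓣 })
4.  while B is not optimal do
5.      B = Improve(B, { Solve(S, X ∪ B) : S ∈ 𝓕 })
6.  return B
```

Every recursive call has at most $|G|/8+|G|/4+j\le|G|/2$ constraints in its first argument. So the depth is at most $\ell$, and $|X|\le d\ell$ always. The running time is therefore $\ell^{O(d)}$ times the number of calls. By Lemma 2.5 with $U=\emptyset$, the while loop has at most $\binom{p+d}{d}$ iterations.

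Define the *dimension* of $(G,X)$ as the largest size of an $X$-basis in $G$, and suppose that it is at most $e$. We claim that the subproblems in line 5 have dimension less than $e-j$. Let $B'\subseteq S$ be an $(X\cup B)$-basis and put $C=\mathrm{basis}_X(B\cup B')$. Because the loop was entered, line 3 ensures that $w(X\cup C)\ge w(X\cup B)>w(X\cup S\cup T)$ for every $T\in\mathcal T$. Any $j$ elements lie in a common $T$, so $|C-S|>j$. Since $B'\subseteq C\cap S$ by Fact 2.6(b), we get $|B'|<e-j$.

Let $N(s,e)$ be the maximum number of calls for $|G|\le2^s$ and dimension at most $e$. With $\alpha=2^{4j}M$ and $\gamma=\binom{p+d}{d}M$, we have
$$N(s,e)\;\le\;1+\alpha\,N(s-1,e)+\gamma\,N(s-1,e-j),$$
where the last term is absent if $e\le j$. By induction, $N(s,e)\le(\alpha+2)^s\gamma^{e/j}$. Hence
$$\log N(\ell,d)\;=\;O\big(d\log\ell\cdot(\ell/k+k^2)\big).$$
The choice $k=\lceil\ell^{1/3}\rceil$ gives running time $2^{O(d\log^{2/3}n\,\log\log n)}$, which is already $d^{o(d)}$ for $n=d^{O(1)}$.

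## 3 A Second Algorithm

The first algorithm makes $\binom{p+d}{d}$ iterations, yet each of them is only guaranteed to lose $j$ dimensions. We would like the number of iterations that lose about $j$ dimensions to be roughly $\binom{p+j}{j}$, for every $j$.

To achieve this, we give each recursive call an optimistic *budget* $e$ for its dimension. The call returns an $X$-basis in $G$ that *either is optimal or has more than $e$ elements*. The second outcome is useful too. It gives the caller a basis that lies mostly inside a few members of $\mathcal F$, and Lemma 2.5 has a stronger bound for such bases.

Set
$$L=\lceil\log_2\ell\rceil,\qquad b=2(L+1),\qquad k=\lceil\sqrt{\ell L}\,\rceil.$$
Let $j_{-1}=0$ and $j_i=2^i\lceil d/\ell\rceil$ for $i=0,\dots,L$. Then $bk\le\ell$ and $j_L\ge d$.

```
Solve(G, X, e):
0.  if e < 0 then return ∅; if |G| ≤ dℓ² then return basis_X(G)
1.  compute a forcing family 𝓕 on G by Theorem 2.4
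2.  B = ∅,  U = ∅,  i = L
3.  while |B| ≤ e and B is not optimal {
4.      for each S ∈ 𝓕 do B_S = Solve(U ∪ S, X ∪ B, e − j_{i−1})
5.      if |B_S| > e − j_{i−1} for some S then
6.          B = basis_X(B ∪ B_S),  U = U ∪ S,  i = i − 1   (for one such S)
7.      else B = Improve(B, { B_S : S ∈ 𝓕 }),  U = ∅,  i = L
    }
8.  return B
```

The output meets the specification by the loop condition. By Fact 2.6(a), the call $\mathbf{Solve}(H,\emptyset,d)$ returns a basis of $H$.

We claim that at the start of every iteration,
$$0\le i\le L,\qquad U\text{ is a union of }L-i\text{ members of }\mathcal F,\qquad|B-U|\le j_i. \tag{1}$$
Here the members need not be distinct. The claim is clear after lines 2 and 7. For line 6, let $i$ denote the value before the decrement. The new $B$ contains $B_S$ by Fact 2.6(b), and so does the new $U$. If another iteration takes place, then $|B|\le e$, and so $|B-U|\le e-|B_S|<j_{i-1}$. This is impossible for $i=0$, and it restores (1) for $i\ge1$.

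In particular, $|U\cup S|\le(L+1)|G|/b=|G|/2$ in line 4. As before, $|X|\le d\ell$ always, and it remains to count the calls.

Call an iteration *successful* if it executes line 7. In such an iteration every $B_S$ is optimal for its subproblem, so $w(X\cup B\cup B_S)=w(X\cup B\cup U\cup S)$. After line 7, either the loop ends or $w(X\cup B)$ exceeds all of these values. Moreover, $w(X\cup B)$ never decreases. Lemma 2.5 thus applies to the successful iterations that start with any one pair $(i,U)$, and their number is at most
$$\binom{p+j_i}{j_i}\le\lambda^{j_i},\qquad\text{where }\lambda=3(p/j_0+1)=\ell^{O(k)}.$$
For each $i$ there are at most $M^L$ choices of $U$.

Cut the loop into *phases* after each successful iteration. A phase that ends with a success at level $i$ makes at most $(L+1)M$ recursive calls, all with budget at most $e-j_{i-1}$. Such a phase can occur only if $j_{i-1}\le e$. At most one phase ends without a success, and it makes at most $(L+1)M$ calls with budget at most $e$.

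Let $N(s,e)$ now be the maximum number of calls for $|G|\le2^s$ and budget at most $e$. Then
$$N(s,e)\;\le\;1+(L+1)M\Big(N(s-1,e)+M^L\sum_{0\le i\le L:\ j_{i-1}\le e}\lambda^{j_i}\,N(s-1,e-j_{i-1})\Big).$$
For $i\ge1$ we have $j_i=2j_{i-1}$, and so $\lambda^{j_i}\lambda^{2(e-j_{i-1})}=\lambda^{2e}$. Induction on $s$ therefore gives, for all $e\ge0$,
$$N(s,e)\;\le\;\big((L+2)^2M^{L+1}\lambda^{j_0}\big)^s\,\lambda^{2e}.$$
Since $\ell j_0=O(d)$,
$$\log N(\ell,d)\;=\;O\Big(\frac{\ell L\,d\log\ell}{k}+dk\log\ell\Big)\;=\;O\big(d\sqrt\ell\,\log^{3/2}\ell\big).$$
This proves Theorem 1.1, given Theorem 2.4.

## 4 Forcing Family Construction

In this section we prove Theorem 2.4. We will place the members of $\mathcal F$ at the vertices of a polytope $Z$, in such a way that every large set of constraints determines a highly connected subcomplex of $Z$. A fixed-point argument then yields a large face.

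Our polytope is a product of $O(d/k)$ simplices. Each factor has only $\ell^{O(1)}$ vertices, but contributes $k$ to the connectivity. This is the source of the saving over $2^d$.

Let
$$r=2\lceil(d+1)/k\rceil,\qquad K=4bk\ell^2\le4\ell^3.$$
We assign to each $h\in G$ a set of *slots* $I_h\subseteq[r]$ and a *pattern* $P_h\subseteq[K]$. Let $\Sigma$ be the simplex with vertex set $[K]$, and let $Z=\Sigma^r$. The cells of $Z$ are the tuples $\sigma=(\sigma_1,\dots,\sigma_r)$ of nonempty subsets of $[K]$. For each cell, define
$$S_\sigma=\{h\in G:\ \sigma_i\subseteq P_h\text{ for some }i\in I_h\}.$$
If $\tau$ is a face of $\sigma$, then $S_\sigma\subseteq S_\tau$. Our family is
$$\mathcal F=\{S_v: v\text{ is a vertex of }Z\},$$
and it has at most $K^r=\ell^{O(d/k)}$ members.

**Lemma 4.1.** *In $\ell^{O(d)}$ deterministic time, we can choose the slots and patterns so that:*

(a) *for every $I\subseteq[r]$ with $|I|\le r/2$, at most $r+4$ elements $h$ have $I_h\subseteq I$;*

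(b) *for every $Q\subseteq[K]$ with $|Q|\ge K/k$, at most $K+4$ elements $h$ have $P_h\cap Q=\emptyset$;*

(c) *$|S_v|\le|G|/b$ for every vertex $v$ of $Z$.*

*Proof.* We use the method of conditional probabilities [18]. Consider the following random choice for one element $h$. Let $I_h$ consist of $\ell$ independent uniform samples from $[r]$. Independently, put each element of $[K]$ in $P_h$ with probability $1/(4b\ell)$.

Each event "$I_h\subseteq I$" in (a) has probability at most $2^{-\ell}\le1/n$. Each event "$P_h\cap Q=\emptyset$" in (b) has probability at most $\exp(-\ell)\le1/n$. Each event "$h\in S_v$" has probability at most $1/(4b)$. Give the events of these three kinds the weights $\omega_E=2^{-r}/3$, $2^{-K}/3$, and $K^{-r}/3$, respectively.

Process the elements one at a time. After $u$ elements, let $c_E$ be the number of them for which event $E$ occurred, and consider the potential
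$$\sum_E\omega_E\,2^{c_E}\,(1+\Pr[E])^{-u}.$$
It starts at a value of at most 1, and a random choice for the next element preserves it in expectation. So we can always make a choice that does not increase it. At the end,
$$c_E\le\log_2(1/\omega_E)+2|G|\Pr[E].$$
This gives (a) and (b). It also gives $|S_v|\le r\log_2K+2+|G|/(2b)$. Since $r\log_2K=O(d\log\ell)$ and $|G|/(2b)\ge d\ell/2$, we obtain (c).

There are at most $2^{r+K}=2^{O(d)}$ choices per element and $\ell^{O(d)}$ events, which gives the time bound. □

We first study a single factor $\Sigma$. A simplicial complex is *void* if it has no faces, not even $\emptyset$.

**Definition 4.2.** Let $\Gamma$ be a simplicial complex on $[K]$ whose faces have size at most $k$. A face $\tau$ *blocks* an element $a\in[K]$ if $\tau\cup\{a\}\notin\Gamma$. The complex is *thick* if each face of size less than $k$ blocks fewer than $K/k$ elements.

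The next fact follows from a diagonal dominance argument of Lew [14], which we include for completeness.

**Fact 4.3.** *If $\Gamma$ is thick and not void, then $\widetilde H_q(\Gamma)=0$ for $-1\le q\le k-2$.*

*Proof.* For an oriented face $\tau$, let $\delta\tau$ be the sum of the oriented faces $a\tau\in\Gamma$ over $a\notin\tau$. Suppose that $|\tau|=q+1\le k-1$ and that $\tau$ blocks $x$ elements. In $(\partial\delta+\delta\partial)\tau$, the coefficient of $\tau$ is $K-x$. Every other term replaces a vertex of $\tau$ by some $a\notin\tau$, and it cancels unless $a$ is blocked. So at most $(k-1)x$ other terms remain, each with coefficient $\pm1$.

Since $K-x>(k-1)x$, the operator $\partial\delta+\delta\partial$ on $q$-chains is strictly diagonally dominant, and hence injective. It maps cycles to boundaries. The two spaces therefore have the same dimension. □

For $W\subseteq G$, consider the complex of all sets of size at most $k$ that lie in $P_h$ for some $h\in W$. Let $\Gamma(W)$ be the union of its thick subcomplexes. A union of thick complexes is thick, so $\Gamma(W)$ is thick. Clearly $W\subseteq W'$ implies $\Gamma(W)\subseteq\Gamma(W')$.

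**Lemma 4.4.** *If $\Gamma(W)$ is void, then $|W|\le(K+4)K^k$.*

*Proof.* We use a deletion process in the style of Razborov's sunflower plucking [19]. Start with the complex of all sets of size at most $k$ that lie in a pattern of $W$. As long as the current complex is not void, it is not thick. So we can select a face $\tau$ of size less than $k$ that blocks a set $Q_\tau$ of at least $K/k$ elements, and delete all faces containing $\tau$. At most $K^k$ faces are selected, and the last one is $\emptyset$.

For $h\in W$, let $\tau$ be the first selected face contained in $P_h$. When $\tau$ is selected, all subsets of $P_h$ of size at most $k$ are still present. Hence $P_h\cap Q_\tau=\emptyset$. By Lemma 4.1(b), each $\tau$ accounts for at most $K+4$ elements $h$. □

We now pass to the product. For $V\subseteq G$, let $V^i=\{h\in V: i\in I_h\}$ and
$$Z(V)=\{\sigma:\ \sigma_i\in\Gamma(V^i)\text{ for some }i\in[r]\}.$$
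This is a subcomplex of $Z$ that grows with $V$. By the definitions,
$$\sigma\in Z(V)\quad\Longrightarrow\quad S_\sigma\cap V\ne\emptyset. \tag{2}$$
Set $p=r+4+r(K+4)K^k=d\,\ell^{O(k)}$.

**Lemma 4.5.** *If $|V|>p$, then $\widetilde H_q(Z(V))=0$ for $-1\le q\le d-1$.*

*Proof.* Let $I$ be the set of slots $i$ for which $\Gamma(V^i)$ is not void. Each $h\in V$ either has $I_h\subseteq I$ or lies in $V^i$ for some $i\notin I$. If $|I|\le r/2$, then Lemmas 4.1(a) and 4.4 would give $|V|\le p$. So $|I|>r/2$.

A cell lies outside $Z(V)$ exactly when every $\sigma_i$ lies outside $\Gamma(V^i)$. The relative cellular chain complex is therefore a tensor product:
$$C_*(Z,Z(V))\;=\;\bigotimes_{i=1}^rC_*(\Sigma,\Gamma(V^i)).$$
For $i\in I$, Fact 4.3 gives $H_q(\Sigma,\Gamma(V^i))\cong\widetilde H_{q-1}(\Gamma(V^i))=0$ for $q<k$. By the Künneth formula, $H_q(Z,Z(V))=0$ for $q<k|I|$, and in particular for $q\le d$. Since $Z$ is contractible, $\widetilde H_q(Z(V))\cong H_{q+1}(Z,Z(V))$, and the lemma follows. □

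Finally, we need the fact that a $d$-Leray complex behaves algebraically like the nerve of convex sets in a $d$-dimensional space.

**Fact 4.6.** *Let $\Delta$ be a $d$-Leray complex on $G$ that is not void and does not contain $G$. There is a chain complex of finite-dimensional vector spaces*
$$Y:\quad0\to Y_d\to\cdots\to Y_0\to Y_{-1}=\mathbb R\to0,$$
*with a distinguished linear basis of each $Y_q$, $q\ge0$, whose members $y$ ("generators") are labeled by faces $F_y\in\Delta$, such that:*

(a) *the generators $y'$ that occur in $\partial y$ have $F_{y'}\supseteq F_y$;*

(b) *for each $F\in\Delta$, the subcomplex $Y(F)$ spanned by $Y_{-1}$ and the generators with $F_y\supseteq F$ is exact.*

*Proof.* This restates Hochster's formula [17, Corollary 1.40]. Take the minimal multigraded free resolution of the ideal generated by the monomials $\prod_{h\in G-F}x_h$ for $F\in\Delta$. The formula says that all generators of the resolution have multidegrees of the form $G-F$ with $F\in\Delta$. It also says that the number of them with multidegree $G-F$ in homological degree $q$ is $\dim\widetilde H_{q-1}(\mathrm{link}_\Delta F)$. This is zero for $q>d$.

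Label a generator of multidegree $G-F$ by $F$, and set all variables to 1. Part (a) holds because the differential preserves multidegrees. Part (b) holds because $Y(F)$ is the part of the augmented resolution in multidegree $G-F$. □

*Proof of Theorem 2.4.* It remains to show that $\mathcal F$ is $p$-forcing. Suppose that a $d$-Leray complex $\Delta$ contains $\mathcal F$, but $|G-F|>p$ for every $F\in\Delta$. Each $S_\sigma$ lies in a member of $\mathcal F$, and so belongs to $\Delta$.

Let $Y$ be as in Fact 4.6, and let $\widetilde C(Z)$ be the augmented cellular chain complex of $Z$. We construct chain maps $\varphi:Y\to\widetilde C(Z)$ and $\psi:\widetilde C(Z)\to Y$, both equal to the identity in degree $-1$, such that
$$\varphi(y)\text{ is supported on }Z(G-F_y),\qquad\psi(\sigma)\in Y(S_\sigma).$$
Both are defined by induction on the degree.

- For a generator $y$, the chain $\varphi(\partial y)$ is a cycle of degree at most $d-1$. It is supported on $Z(G-F_y)$, by Fact 4.6(a) and the monotonicity of $Z(\cdot)$. By Lemma 4.5 it is the boundary of a chain there, which we take as $\varphi(y)$.

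- For a cell $\sigma$, each face $\tau$ has $S_\tau\supseteq S_\sigma$, and so $Y(S_\tau)\subseteq Y(S_\sigma)$. Thus $\psi(\partial\sigma)$ is a cycle in $Y(S_\sigma)$. By Fact 4.6(b) it is the boundary of a chain there, which we take as $\psi(\sigma)$.

Suppose that a generator $y$ occurs in $\psi(\varphi(y))$. Then some cell $\sigma\in Z(G-F_y)$ has $S_\sigma\subseteq F_y$, contrary to (2). So $\psi\circ\varphi$ has trace 0 in every degree $q\ge0$, and it has trace 1 in degree $-1$. But $Y=Y(\emptyset)$ is exact, so by the Hopf trace formula the alternating sum of these traces is 0. This is a contradiction. □

## 5 Remarks

Theorem 2.4 has a purely geometric consequence. Fix $c>1$, and take $n=|G|=\lceil d^c\rceil$, $b=2$, and $k=\lceil\log^2\ell\rceil$. We obtain a fixed list of $2^{o(d)}$ subsets of $[n]$, each of size at most $n/2$, with the following property. Given any $n$ convex sets in $\mathbb R^d$, if each listed subfamily has a common point, then all but $d^{1+o(1)}$ of the sets have a common point.

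Our algorithms access the problem only through Fact 2.6(c). If violation tests are available for arbitrary sets of size at most $d$, then exhaustive search can replace the basis computations within the same bound.

Both algorithms terminate with a correct answer on every LP-type problem of combinatorial dimension at most $d$, because each call to **Improve** in a loop either ends that loop or increases the value. The Leray property is used only for the running time. We do not know whether the time bound extends to all degenerate problems.

Chan's bound for LP-type problems [2] has two sources of a $d^{\Theta(d)}$ factor, the base case and the construction of ε-nets. For Leray problems, we have removed the first. The second remains, and we have not obtained a $d^{o(d)}n$ bound for all $n$. It would also be interesting to know whether the factor $\sqrt{\log n}$ in our exponent can be eliminated.
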